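\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage{enumitem}

\newcommand*\de{\mathop{}\!\mathrm{d}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\begin{document}

\title{The Worst-Case Bias of Nadaraya--Watson Kernel Regression under Lipschitz Assumptions at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nadaraya--Watson estimator is simple enough to admit hard guarantees on its bias. Tosatto, Akrour and Peters gave one for finite bandwidths, under pointwise Lipschitz conditions on the regression function and on the logarithm of the design density. Their bound concerns the limit of infinitely many samples, and it grows exponentially with the dimension. We study the largest bias that the same conditions allow at every sample size. For the Gaussian kernel on $\R^d$ we give an explicit bound. Unless the design is forced to be mostly a Laplace density, this bound is optimal up to an absolute constant, simultaneously in the sample size, the dimension, the bandwidth and the Lipschitz constants. For any positive kernel vanishing at infinity, a family of linear programs determines the worst-case bias within a factor $1+\varepsilon$ on unbounded boxes, and within a factor $20$ on bounded ones. In the limit of infinitely many samples we find the worst case exactly. For the Gaussian kernel it is linear in the dimension.
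\end{abstract}

\section{Introduction}

Local averaging is used in control, in reinforcement learning and in other fields where a prediction leads directly to an action. In such applications it matters that the error can be bounded from a few interpretable constants. The bound should hold at the bandwidth and at the sample size that are actually used. It should also be close to the worst error that can occur, since a loose bound rules out actions that are safe.

We consider the bias of the Nadaraya--Watson estimator \citep{nadaraya,watson}. \citet{rosenblatt} found its leading term as the bandwidth tends to zero. \citet{tosatto20,tosatto21}, whose work is the closest to ours, obtained an upper bound for every bandwidth. They require only that the regression function and the logarithm of the design density satisfy a Lipschitz inequality at the query point. Their analysis first sends the sample size $n$ to infinity, so it does not control the bias of the estimator computed from data. It also estimates the numerator and the denominator of the estimator separately, which costs a factor exponential in the dimension $d$.

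Some finite-sample results are available. For compactly supported kernels, \citet{dean} and \citet{baumann} give data-dependent error bounds, which apply when the window contains observations. For kernels with unbounded support, \citet[Lemma~4]{gong} bound the conditional bias at bandwidth $h$ by a multiple of $h\log n$, uniformly and with high probability. The estimator is also a self-normalized importance sampling average, whose expectation is known to approach its limit at rate $1/n$ \citep{agapiou}. The constant in that rate deteriorates as $h^{-d}$. To our knowledge, no earlier result determines the worst-case bias over the whole range of $n$, $h$ and $d$.

In this paper we keep the Lipschitz assumptions of \citet{tosatto20} and prove upper bounds together with matching lower bounds. Our main results, Theorems~\ref{th:explicit} and~\ref{th:general}, hold for finite $n$ with no relation imposed between $n$ and the bandwidth. They therefore cover the regime where the estimator averages many points, the regime where it behaves like a nearest-neighbour rule, and the transition between the two. The only additional input is the design density at the query point. We begin with the limit $n\to\infty$, where we replace the earlier bound by the best possible one and remove its exponential dependence on $d$.

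\section{Preliminaries}

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where $X\in\R^d$ has density $f$, called the \textsl{design}, and $Y=m(X)+\epsilon$. The noise is integrable and satisfies $\EV[\epsilon\mid X]=0$. After a translation, the query point is the origin. The estimate of $m(0)$ is
\[
\hat m_n=\frac{\sum_{i=1}^nK(X_i)Y_i}{\sum_{i=1}^nK(X_i)} .
\]
The bandwidths are absorbed in the kernel $K$, which we scale so that $0\le K\le1$. The Gaussian kernel is $K(u)=\exp(-\sum_ku_k^2/(2h_k^2))$. We write $|\cdot|$ for the $L_1$-norm and $\|\cdot\|$ for the Euclidean norm. Integrals without limits are Lebesgue integrals over the domain of $f$.

If $0<\int Kf$ and $\int K|m|f<\infty$, the strong law of large numbers gives $\hat m_n\to\hat m_\infty=\int Kmf/\int Kf$ almost surely. We recall the earlier bound in integral form.

\begin{theorem}{\emph{Quotient Bound \citep{tosatto20}.}}\label{th:old}
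Suppose that $g_-\le f/f(0)\le g_+$ and $|m-m(0)|\le\omega$, with $\int Kg_->0$ and $\int K\omega g_+<\infty$. Then
\[
|\hat m_\infty-m(0)|\le Q:=\frac{\int K\omega g_+}{\int Kg_-}.
\]
\end{theorem}

The Lipschitz assumptions supply the functions $g_\pm$ and $\omega$, as described below. The closed forms printed in the preprint differ from $Q$. In particular, a term of the numerator changes sign, and an absolute value is dropped in the denominator. We compare our results with $Q$, which is the best value that separate estimates from these envelopes can give.

\section{Main Result}

Let $\mathcal G\subseteq\mathcal D\subseteq\Upsilon$ be products of open intervals, possibly unbounded, that contain the origin. Fix $L_m>0$, $L_f\ge0$ and $M\in(0,\infty]$. If $M=\infty$ we require $\mathcal G=\mathcal D=\Upsilon$. The following are the assumptions of \citet{tosatto20}.

\begin{enumerate}[label=\textbf{A\arabic*.}]
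\item The density $f$ and the measurable function $m$ have domain $\Upsilon$, and $f(0)>0$.
\item $|\log f(u)-\log f(0)|\le L_f|u|$ on $\mathcal D$, and $f(u)\le f(0)$ on $\Upsilon\setminus\mathcal D$.
\item $|m(u)-m(0)|\le L_m|u|$ on $\mathcal G$, and $|m(u)-m(v)|\le M$ for all $u,v\in\Upsilon$.
\end{enumerate}

\begin{definition}{\emph{Envelopes.}}
On $\mathcal D$ let $g_\pm(u)=e^{\pm L_f|u|}$, and on $\Upsilon\setminus\mathcal D$ let $g_-=0$ and $g_+=1$. Let $\omega(u)=\min\{L_m|u|,M\}$ on $\mathcal G$ and $\omega=M$ on $\Upsilon\setminus\mathcal G$.
\end{definition}

Thus A2 says exactly that $g_-\le f/f(0)\le g_+$. Assumption A3 implies $|m-m(0)|\le\omega$, and it is satisfied by $m=\omega$. We suppose throughout that $\int g_-<\infty$, since otherwise no design satisfies A2. We also suppose that $\int Kg_->0$ and $\int K(1+\omega)g_+<\infty$, which is true for the Gaussian kernel.

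\begin{definition}{\emph{Worst-Case Bias.}}
Let $\beta_\infty$ be the supremum of $|\hat m_\infty-m(0)|$ under A1--A3. Let $\beta_n(p)$ be the supremum of $|\EV\hat m_n-m(0)|$ under A1--A3 and $f(0)=p$.
\end{definition}

Whenever $\beta_n(p)$ appears, we assume that some admissible design has $f(0)=p$, that $M<\infty$, and that $K$ is positive and tends to zero at infinity. We write
\[
q=p\int g_-\in(0,1]
\]
for the mass of the design that is fixed by the lower envelope.

\begin{theorem}{\emph{Exact Bound with Infinitely Many Samples.}}\label{th:exact}
The worst-case bias $\beta_\infty$ equals the unique solution $B$ of
\begin{equation}\label{eq:root}
\int K\,(\omega-B)_+\,g_+=\int K\,(B-\omega)_+\,g_- .
\end{equation}
We have $B\le Q$, and the inequality is strict unless $g_-=g_+$ almost everywhere on $\{K>0\}$. Moreover, for every $n\ge1$,
\begin{equation}\label{eq:largen}
\beta_n(p)\le B+\frac{M-B}{(n+1)\,p\int Kg_-}.
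\end{equation}
\end{theorem}

The least favourable design follows the lower envelope where $\omega\le B$ and the upper envelope where $\omega>B$, up to a truncation far from the origin. The threshold argument behind \eqref{eq:root} is standard in fractional programming \citep{dinkelbach}. It has been applied to weighted means and to kernel regression with uncertain weights by \citet{aronow} and \citet{kallus}. For the Gaussian kernel we can estimate $B$ in closed form.

\begin{theorem}{\emph{Linear Growth in the Dimension.}}\label{th:closed}
Let $K$ be Gaussian and $\mathcal G=\mathcal D=\Upsilon$. Put $\mu=\sqrt{2/\pi}\sum_kh_k$ and $a=L_f\sum_kh_k^2$. Then
\[
B\le\overline B:=L_m\Big(\mu+a+\sqrt{a^2+4a\mu}\Big).
\]
If $\Upsilon=\R^d$ and $M=\infty$, then also $B\ge\overline B/(2+\sqrt5)$.
\end{theorem}

Inequality \eqref{eq:largen} is useful only when the expected total weight of the sample is large, which for small bandwidths means $nph^d\gg1$. The next result has no such restriction.

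\begin{theorem}{\emph{Explicit Bound at Every Sample Size.}}\label{th:explicit}
Let $\mathcal G=\mathcal D=\Upsilon=\R^d$, so that $q=p(2/L_f)^d$, and let $K$ be Gaussian with $h_1=\dots=h_d=h$. Define
\begin{align*}
r&=\min\bigg\{(np)^{-1/d}+h+L_fh^2,\ \ \frac1{L_f}+h\sqrt{\frac{\log(e/q)}{d}}\bigg\},\\
\Xi&=\min\{M,\,4L_m d\,r\}+M(1-q)^n .
\end{align*}
For all $n\ge1$, $d\ge1$ and $h>0$ we have $\beta_n(p)\le\Xi$. If $q\le1/2$, we also have $\beta_n(p)\ge\Xi/2000$.
\end{theorem}

The terms $(np)^{-1/d}$, $h$ and $L_fh^2$ come from the distance to the nearest observation, the width of the kernel and the slope of the design. The second entry of the minimum arises because the design has total mass one. The last term of $\Xi$ accounts for samples that lie entirely far from the query point. Since $\Xi$ decreases with $p$, a lower bound on $f(0)$ is enough to apply it. The lower bound omits only the case where A2 forces more than half of the design to be a Laplace density centred at the query point. We have not optimized its constant.

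The bound $M$ cannot be dispensed with. On any unbounded $\Upsilon$ we have $\beta_n(p)\ge M(1-q)^n$, by Proposition~\ref{pr:reduction}. Letting $M\to\infty$ shows that, for $q<1$, the Lipschitz conditions alone give no finite bound at any finite $n$, although they give one in the limit.

We now turn to general kernels, bandwidth vectors and boxes. For finite $n$ the bias is a polynomial of degree $n$ in the design, and the threshold argument no longer applies. We reduce its maximization to linear programs whose number of integral constraints does not depend on $n$ or $d$. We assume $n\ge2$ and $q<1$, since for $n=1$ the problem is already linear and for $q=1$ there is a single design.

\begin{definition}{\emph{Reference Design.}}\label{def:ref}
If $\Upsilon$ is unbounded, let
\[
\mathcal F=\Big\{f:\ pg_-\le f\le pg_+,\ \int f\le1\Big\},\qquad f_0=pg_-,\qquad\kappa=0,\qquad\mathbb T=[0,\infty].
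\]
If $\Upsilon$ is bounded, require $\int f=1$ in the definition of $\mathcal F$ and let $\mathbb T=[0,\infty)$. In this case choose $\kappa>0$ and $f_0\in\mathcal F$ with $f_0=pg_+$ on $\{K<\kappa\}$ and $f_0=pg_-$ on $\{K>\kappa\}$.
\end{definition}

In the bounded case one can take the smallest $\kappa$ with $p\int_{\{K\le\kappa\}}(g_+-g_-)\ge1-q$, and interpolate between the envelopes on $\{K=\kappa\}$. In both cases $f_0$ puts the free mass $1-q$ where it receives the least weight. For $f\in\mathcal F$ and $t\in\mathbb T$ define
\begin{align*}
\psi_f(t)&=1-\int(1-e^{-tK})f,\qquad\delta_f(t)=1-\frac{\psi_f(t)}{\psi_{f_0}(t)},\\
C_f(t)&=n\int_0^t\psi_{f_0}(s)^{n-1}\Big(\int\omega Ke^{-sK}f\Big)\de s+\ind_{\{t=\infty\}}M(1-q)^{n-1}\Big(1-\int f\Big).
\end{align*}
All three quantities are affine in $f$. We read $e^{\kappa t}$ as $1$ when $\kappa=0$.

\begin{theorem}{\emph{Near-Optimal Bound for General Kernels and Domains.}}\label{th:general}
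For $k\ge2$, let $\Gamma_k$ be the supremum of
\[
\sum_{j=1}^k\frac{2j-1}{k^2}\,C_f(t_j)
\]
over $t_1,\dots,t_k\in\mathbb T$ and $f\in\mathcal F$ subject to
\begin{equation}\label{eq:constraints}
e^{\kappa t_j}\delta_f(t_j)\le1-(j/k)^{2/(n-1)},\qquad j=1,\dots,k.
\end{equation}
Then $\Gamma_2\le\beta_n(p)\le20\,\Gamma_2$. If $\Upsilon$ is unbounded, $20$ may be replaced by $5$, and for every $k\ge5$
\[
\Gamma_k\le\beta_n(p)\le\frac{\Gamma_k}{1-4/k}.
\]
\end{theorem}

For fixed $t_1,\dots,t_k$ this is a linear program of Neyman--Pearson type, with pointwise bounds on $f$ and $k+1$ integral constraints. What remains is a search over the $t_j$, which we do not claim to be convex. The relative accuracy depends neither on the kernel nor on any parameter of the problem. All proofs are in the Appendix.

\section{Numerical Examples}

The values in this section are evaluations of formulas and involve no sampling. Let $\mathcal G=\mathcal D=\Upsilon=\R^d$, let $K$ be Gaussian with common bandwidth $h$, and put $\alpha=L_fh$. Let $\Phi$ be the standard normal distribution function. For $M=\infty$, direct integration gives
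\[
\underline B:=\frac{\int K\omega g_+}{\int Kg_+}=L_mdh\Big(\alpha+\frac{\Phi'(\alpha)}{\Phi(\alpha)}\Big),\qquad Q=\underline B\,\Big(\frac{\Phi(\alpha)}{\Phi(-\alpha)}\Big)^d .
\]
By \eqref{eq:max} below, $\underline B\le B\le\min\{\overline B,Q\}$. Table~\ref{tab} shows these quantities. The quotient bound is accurate for $d=1$, where it is smaller than $\overline B$. For $d=100$ it exceeds the worst case by more than six orders of magnitude.

\begin{table}[h]
\centering
\begin{tabular}{||c c c c||}
\hline
$d$ & Lower bound $\underline B$ & $\overline B$ (Theorem~\ref{th:closed}) & $Q$ (Theorem~\ref{th:old})\\
\hline\hline
1 & 0.0835 & 0.147 & 0.098\\
10 & 0.835 & 1.47 & 4.12\\
50 & 4.18 & 7.36 & $1.2\times10^4$\\
100 & 8.35 & 14.7 & $7.2\times10^7$\\
\hline
\end{tabular}
\caption{\label{tab}\textsl{Rounded bounds on $\beta_\infty$ for $L_m=L_f=1$, $M=\infty$ and $h=0.1$.}}
\end{table}

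A bound for the limit can also be far too small for a large finite sample. Take $d=10$, $h=0.01$, $L_m=L_f=M=1$, $p=2^{-11}$ and $n=10^5$. Here $Q<0.095$. For any admissible design, the probability that some observation satisfies $|X_i|\le1$ is at most $np\,e\,2^{10}/10!<0.04$. The bias for $m=\omega$ therefore exceeds $0.96$, which is more than ten times $Q$.

\appendix
\section{Appendix}

We collect one definition and five propositions, and then prove the theorems in order.

\begin{definition}{\emph{Resampled Point.}}
Let $f\in\mathcal F$, with $\mathcal F$ as in Definition~\ref{def:ref}; here any $n\ge1$ and $q\le1$ are allowed. Draw $X_1,\dots,X_n$ independently, with density $f$ on $\Upsilon$ and with the missing mass $1-\int f$ at an extra point $\partial$. Put $K(\partial)=0$, $\omega(\partial)=M$, $K_i=K(X_i)$, $S=\sum_iK_i$ and $S'=S-K_1$. Given the sample, let $X^*=X_i$ with probability $w_i=K_i/S$, and let $X^*=\partial$ if $S=0$. Define $J(f)=\EV\,\omega(X^*)$.
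\end{definition}

\begin{proposition}\label{pr:reduction}
We have $\beta_n(p)=\sup_{f\in\mathcal F}J(f)$, and the supremum may be restricted to $\int f=1$. If $\Upsilon$ is unbounded, then $\beta_n(p)\ge M(1-q)^n$.
\end{proposition}

\begin{proof}
For a probability density $f$, the bias is $\EV[m(X^*)-m(0)]$. Its absolute value is at most $J(f)$, with equality for $m=\omega$. It remains to approximate $J(f)$ when $\Upsilon$ is unbounded and $\int f<1$.

Since $g_+\ge1$, the function $pg_+-f$ has infinite integral over $\Upsilon\cap\{|u|>R\}$. We can therefore add the missing mass on that set and obtain a probability density $f_R\in\mathcal F$. Couple the samples by replacing each $\partial$ with a draw from the added mass. As $R\to\infty$, the new points have $\omega=M$ and their kernel values tend to zero. The weighted mean of $\omega$ thus converges to the original one if $S>0$, and to $M$ if $S=0$. Bounded convergence gives $J(f_R)\to J(f)$. Finally, under $f=pg_-$ the event $S=0$ has probability $(1-q)^n$.
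\end{proof}

\begin{proposition}\label{pr:laplace}
Let $n\ge2$, $q<1$, $f\in\mathcal F$ and $\rho_f=(1-\delta_f)^{n-1}$.
\begin{enumerate}[label=(\roman*)]
\item The function $e^{\kappa t}\delta_f(t)$ is continuous and nondecreasing on $\mathbb T$, and it vanishes at $0$.
\item $J(f)=\int_{\mathbb T}\rho_f\de C_f$.
\item For $0<\theta\le1$, the function $f_\theta=(1-\theta)f_0+\theta f$ lies in $\mathcal F$ and satisfies $\delta_{f_\theta}=\theta\delta_f$, $\rho_{f_\theta}\ge\rho_f^\theta$ and $\de C_{f_\theta}\ge\theta\de C_f$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We claim that
\[
e^{\kappa t}\big(\psi_{f_0}(t)-\psi_f(t)\big)=\int(f_0-f)\big(e^{t(\kappa-K)}-1\big)=\int|f_0-f|\,\big|e^{t(\kappa-K)}-1\big| .
\]
The first equality is immediate if $\kappa=0$, and otherwise follows from $\int f=\int f_0=1$. The second holds because $f_0\ge f$ on $\{K<\kappa\}$ and $f_0\le f$ on $\{K>\kappa\}$. The last integral is continuous, nondecreasing and zero at $t=0$. Divide it by $\psi_{f_0}$, which is continuous, positive and nonincreasing on $\mathbb T$.

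(ii) We use the classical identity $1/S=\int_0^\infty e^{-tS}\de t$ for $S>0$; see \citet{cressie}. Since $\psi_f(t)=\EV e^{-tK_1}$, symmetry and independence give
\begin{equation}\label{eq:laplace}
J(f)=n\int\omega f\int_0^\infty Ke^{-tK}\psi_f(t)^{n-1}\de t\de u+M\Big(1-\int f\Big)^n .
\end{equation}
Substitute $\psi_f^{n-1}=\rho_f\psi_{f_0}^{n-1}$. For unbounded $\Upsilon$, the last term is $\rho_f(\infty)$ times the atom of $\de C_f$ at infinity. For bounded $\Upsilon$ it is zero.

(iii) The set $\mathcal F$ is convex, $\delta_{f_0}=0$, and $\de C_f$ is a nonnegative measure that is affine in $f$. The bound on $\rho_{f_\theta}$ follows from $1-\theta\delta\ge(1-\delta)^\theta$ for $0\le\delta\le1$.
\end{proof}

\begin{proposition}\label{pr:gauss}
Let $K$ be Gaussian, let $\gamma$ be the probability measure on $\Upsilon$ with density proportional to $K$, and let $\sigma^2=\sum_kh_k^2$. Then $\EV_\gamma|u|\le\mu$, and $\EV_\gamma e^{\lambda|u|}\le e^{\lambda\mu+\lambda^2\sigma^2/2}$ for $\lambda>0$.
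\end{proposition}

\begin{proof}
Given its sign, $|u_k|$ is a half-normal variable conditioned to lie below a threshold. Its mean is therefore at most $h_k\sqrt{2/\pi}$.

A standard normal variable conditioned on $(z_0,z_1)$ has the law of $T(Z)$, where $Z$ is standard normal, $T(z)=\Phi^{-1}(\Phi(z_0)+c\Phi(z))$ and $c=\Phi(z_1)-\Phi(z_0)$. The function $I=\Phi'\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$, and $\Phi(z_0)\le1-c$. Hence $I(\Phi(z_0)+cv)\ge cI(v)$, which gives $0\le T'\le1$. This is an elementary case of the contraction theorem of \citet{caffarelli}.

Thus $|u|$ has the law of $F=\sum_kh_k|T_k(Z_k)|$, a $\sigma$-Lipschitz function of a standard normal vector. Every such function satisfies $\EV e^{\lambda(F-\EV F)}\le e^{\lambda^2\sigma^2/2}$ \citep[Theorem~5.5]{blm}.
\end{proof}

\begin{proposition}\label{pr:nearest}
Among $j$ independent points with density $(L/2)^de^{-L|u|}$, let $V$ have the least $L_1$-norm. Then $\EV\|V\|^2\le2d\,j^{-2/d}/L^2$.
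\end{proposition}

\begin{proof}
Write the points as $R_i\Theta_i$ with $|\Theta_i|=1$. The radius and the direction are independent, and $LR_i$ has the Gamma law of shape $d$. The function $\Lambda(s)=-\log\PR(LR_1>s)$ satisfies
\[
\frac{\Lambda'(s)}{s^{d-1}}=\Big((d-1)!\sum_{i=0}^{d-1}\frac{s^i}{i!}\Big)^{-1},
\]
which is nonincreasing. Hence $\Lambda(\lambda s)\ge\lambda^d\Lambda(s)$ for $0<\lambda\le1$. With $\lambda=j^{-1/d}$ we get $\PR(L\min_iR_i>\lambda s)=e^{-j\Lambda(\lambda s)}\le e^{-\Lambda(s)}$. Therefore
\[
\EV\|V\|^2=\EV\big[\min_iR_i^2\big]\,\EV\|\Theta_1\|^2\le j^{-2/d}\,\EV\|R_1\Theta_1\|^2=2d\,j^{-2/d}/L^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:binomial}
If $N$ is binomial with parameters $n$ and $q$, then
\[
\EV\big[\log(nq/N);N\ge1\big]\le2/e,\qquad\EV\big[N^{-2/d};N\ge1\big]\le6(nq)^{-2/d}.
\]
\end{proposition}

\begin{proof}
The binomial theorem gives $\EV[1/(N+1)]\le1/(nq)$ and $\EV[1/((N+1)(N+2))]\le1/(nq)^2$. For $N\ge1$ we have $1/N\le2/(N+1)$ and $1/N^2\le6/((N+1)(N+2))$. The first claim now follows from $\log z\le z/e$, and the second from Jensen's inequality for $z\mapsto z^{1/d}$.
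\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
\textbf{The limit.} Maximizing pointwise, we have
\[
H(b):=\max_{g_-\le g\le g_+}\int K(\omega-b)g=\int K\big[(\omega-b)_+g_+-(b-\omega)_+g_-\big].
\]
This is a maximum of affine functions with slopes in $[-\int Kg_+,-\int Kg_-]$. So $H$ is continuous and strictly decreasing to $-\infty$, and $H(0)>0$. It has a unique zero $B$, and $H(B)=0$ says that
\begin{equation}\label{eq:max}
B=\max_{g_-\le g\le g_+}\frac{\int K\omega g}{\int Kg}.
\end{equation}
The maximum is attained by the function $g^*$ equal to $g_+$ on $\{\omega>B\}$ and to $g_-$ elsewhere. Taking $g=f/f(0)$ gives $\beta_\infty\le B$.

Conversely, let $g_R=g^*$ on $\{|u|\le R\}$ and $g_R=g_-$ elsewhere. Then $g_R$ is integrable and $g_R(0)=1$, so the pair $f=g_R/\int g_R$, $m=\omega$ satisfies A1--A3. Its limiting bias tends to $B$ as $R\to\infty$, by dominated convergence.

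By \eqref{eq:max}, $B\le Q$. Equality requires both $\int K\omega g^*=\int K\omega g_+$ and $\int Kg^*=\int Kg_-$. As $\omega>0$ almost everywhere, this forces $g_-=g_+$ almost everywhere on $\{K>0\}$.

\textbf{Finite samples.} Let $f\in\mathcal F$ be a probability density. By \eqref{eq:max}, $B\le M$, and the variable $K_1(\omega(X_1)-B)$ has nonpositive mean. It is independent of $S'$, so
\begin{align*}
J(f)-B&\le n\,\EV\Big[K_1\big(\omega(X_1)-B\big)\Big(\frac1{K_1+S'}-\frac1{1+S'}\Big)\Big]\\
&\le(M-B)\,n\,\EV\Big[w_1\frac{1-K_1}{1+S-K_1}\Big]\le(M-B)\,\EV\frac1{1+S}.
\end{align*}
The last step uses $(1-K_1)/(1+S-K_1)\le1/(1+S)$ and symmetry. Since $z^{K_1}\le1-(1-z)K_1$ for $0<z\le1$,
\[
\EV\frac1{1+S}=\int_0^1\big(\EV z^{K_1}\big)^n\de z\le\frac1{(n+1)\EV K_1}.
\]
Together with $\EV K_1\ge p\int Kg_-$ and Proposition~\ref{pr:reduction}, this proves \eqref{eq:largen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:closed}]
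We pass from an exponential moment to a bound on a reweighted mean, as in \citet{bobkov}. Let $g_-\le g\le g_+$ and $b=\EV_\gamma[|u|g]/\EV_\gamma g$. Jensen's inequality and Proposition~\ref{pr:gauss} give $\EV_\gamma g\ge e^{-L_f\mu}$ and, for $\lambda>0$,
\[
e^{(\lambda-L_f)b}\le\frac{\EV_\gamma[e^{(\lambda-L_f)|u|}g]}{\EV_\gamma g}\le e^{L_f\mu}\,\EV_\gamma e^{\lambda|u|}\le e^{(L_f+\lambda)\mu+\lambda^2\sigma^2/2}.
\]
If $b>\mu$, the choice $\lambda=(b-\mu)/\sigma^2$ yields $(b-\mu)^2\le2a(b+\mu)$. In all cases, then, $b\le\mu+a+\sqrt{a^2+4a\mu}$. Since $\omega\le L_m|u|$, equation \eqref{eq:max} gives $B\le\overline B$.

Now let $\Upsilon=\R^d$ and $M=\infty$. The choice $g=1$ in \eqref{eq:max} gives $B\ge L_m\mu$. Under the density proportional to $Kg_+$, the variable $|u_k|$ is $\mathcal N(L_fh_k^2,h_k^2)$ conditioned to be positive, so $g=g_+$ gives $B\ge L_ma$. Finally, $\overline B\le(2+\sqrt5)L_m\max\{\mu,a\}$.
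\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
Write $L=L_f$ and
\[
s_1=(np)^{-1/d},\qquad s_2=\min\{h,1/L\},\qquad s_3=\min\Big\{Lh^2,\,h\sqrt{\log(e/q)/d}\Big\}.
\]

\textbf{Upper bound.} Let $f\in\mathcal F$ be a probability density. It dominates $q$ times the Laplace density $(L/2)^de^{-L|u|}$. We may therefore generate the sample by marking each index independently with probability $q$, drawing the marked points from the Laplace density and the others from the normalized remainder. Let $N$ be the number of marked points, and put
\[
\tau^2=d^{-1}\,\EV\big[\|X^*\|^2;N\ge1\big].
\]
Since $|u|\le\sqrt d\,\|u\|$, we have $\EV[|X^*|;N\ge1]\le d\tau$. Hence $J(f)\le L_md\tau+M(1-q)^n$. As $J(f)\le M$ too, it suffices to prove $\tau\le4r$. We treat the two entries of $r$ separately.

\textsl{The second entry.} We have $\|X_i\|^2/(2h^2)=-\log w_i-\log S$ and $-\sum_iw_i\log w_i\le\log n$. For $N\ge1$, let $A$ be the mean of $\|X_i\|^2$ over the marked points. The inequality of arithmetic and geometric means gives $S\ge Ne^{-A/(2h^2)}$. Therefore
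\[
\sum_iw_i\|X_i\|^2\le2h^2\log(n/N)+A .
\]
Given the marks, $A$ has mean $2d/L^2$. Proposition~\ref{pr:binomial} now yields
\begin{equation}\label{eq:tau1}
\tau^2\le2h^2\log(e/q)/d+2/L^2 .
\end{equation}
In particular, $\tau$ is finite.

\textsl{The first entry.} For nonnegative $G$ we have $\EV[S\,G(X^*)]=n\int KGf$. This change of measure is familiar from importance-weighted inference \citep{domke}. Because $f\le pe^{L|u|}$, it shows that
\[
Z=\frac{S\exp\big(\|X^*\|^2/(4h^2)-L|X^*|\big)}{np\,(4\pi h^2)^{d/2}}
\]
satisfies $\EV Z\le1$. The denominator equals $nq(\sqrt\pi Lh)^d$. Taking logarithms and using $\log Z\le Z/e$, we get
\begin{equation}\label{eq:path}
\frac{\|X^*\|^2}{4h^2}\le L|X^*|+\frac Ze+\log\frac{nq(\sqrt\pi Lh)^d}{S}.
\end{equation}

We next bound $S$ from below when $N\ge1$. Let $j=\min\{N,\lceil(Lh)^{-d}\rceil\}$. In the order of their indices, group marked points into $\lfloor N/j\rfloor\ge N/(2j)$ disjoint blocks of size $j$. Select the point of least $L_1$-norm in each block, and let $A'$ be the mean of the squared Euclidean norms of the selected points. As before, $S\ge(N/(2j))e^{-A'/(2h^2)}$. Also $j(Lh)^d\le1+(Lh)^d\le e^{dLh}$. The last term of \eqref{eq:path} is therefore at most
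\[
\log\frac{nq}N+\log2+\frac d2\log\pi+dLh+\frac{A'}{2h^2}.
\]
We have $j^{-2/d}\le(Lh)^2+N^{-2/d}$ and $(nq)^{-1/d}=Ls_1/2$. Proposition~\ref{pr:nearest}, applied given the marks, and Proposition~\ref{pr:binomial} thus give $\EV[A';N\ge1]\le2dh^2+3ds_1^2$. Integrating \eqref{eq:path} over $\{N\ge1\}$ and multiplying by $4h^2/d$, we find
\begin{align*}
\tau^2&\le4Lh^2\tau+4h^2\Big(\frac{3/e+\log2}{d}+\frac{\log\pi}2+Lh\Big)+4h^2+6s_1^2\\
&\le4Lh^2\tau+14h^2+4Lh^3+6s_1^2 .
\end{align*}
Hence $(\tau-2Lh^2)^2\le(2Lh^2+4h+3s_1)^2$, and so $\tau\le4(s_1+h+Lh^2)$. Together with \eqref{eq:tau1}, this gives $\tau\le4r$.

\textbf{Lower bound.} Let $q\le1/2$, and write $\beta=\beta_n(p)$ and $F(s)=\min\{M,L_mds\}$. The function $F$ is nondecreasing and subadditive, and $F(\lambda s)\le\lambda F(s)$ for $\lambda\ge1$. By Proposition~\ref{pr:reduction} we may use any $f\in\mathcal F$, including those of mass less than one.

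On $\R^d$, the point $X^*$ has density $f^*(u)=nf(u)\,\EV[K(u)/(K(u)+S')]$. Put $c=n\EV[1/(1+S')]$, so that $0<c\le n$. Then
\begin{equation}\label{eq:sandwich}
cKf\le f^*\le cf .
\end{equation}
We first take $f=pg_-$. The ball $\{|u|\le ds\}$ has volume $(2ds)^d/d!\le(2es)^d$. With the convention $|\partial|=\infty$, it follows that
\begin{equation}\label{eq:ball}
\PR(|X^*|\le ds)\le cp\,(2es)^d .
\end{equation}

\textsl{The scale $s_1$.} For $s=s_1/(4e)$, the right side of \eqref{eq:ball} is at most $2^{-d}$. Hence $\beta\ge F(s)/2\ge F(s_1)/22$.

\textsl{The scale $s_2$.} On $[-s_2,s_2]^d$ we have $K\ge e^{-d/2}$ and $g_-\ge e^{-d}$. Integrating the left inequality of \eqref{eq:sandwich} over this cube gives $cp\,e^{-3d/2}(2s_2)^d\le1$. The right side of \eqref{eq:ball} is then at most $(e^{5/2}s/s_2)^d$, which is below $1/2$ for $s=s_2/25$. Hence $\beta\ge F(s_2)/50$.

\textsl{The scale $s_3$.} Suppose that $Ls_3\ge4$, and write $s=s_3$. We add mass on the cube $\mathcal C=[s/2,s]^d$ by setting
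\[
v=\frac q3\,e^{ds^2/(2h^2)},\qquad f=\max\big\{pg_-,\ v(2/s)^d\ind_{\mathcal C}\big\}.
\]
Since $4/L\le s\le Lh^2$, on $\mathcal C$ we have
\[
v(2/s)^d=\frac p3\Big(\frac4{Ls}\Big)^de^{ds^2/(2h^2)}\le pe^{Lds/2}\le pg_+ .
\]
Since $ds^2\le h^2\log(e/q)$, we also have $\int f\le q+v\le q+\sqrt{eq}/3<1$. So $f\in\mathcal F$. On $\mathcal C$ the kernel is at least $e^{-ds^2/(2h^2)}$, and \eqref{eq:sandwich} for this $f$ gives
\[
\PR(X^*\in\mathcal C)\ge cq/3,\qquad\PR(X^*\in\R^d\setminus\mathcal C)\le cq .
\]
The second probability is at most three times the first, so it is at most $3/4$. Hence $\beta\ge F(s/2)/4\ge F(s_3)/8$.

\textsl{Combining the scales.} If $Lh\le1$, then $r\le s_1+2s_2$. If $Lh>1$, then $s_2=1/L$ and $r\le s_1+s_2+2s_3$. In both cases
\[
r\le s_1+9s_2+2s_3\ind_{\{Ls_3\ge4\}} .
\]
Using also $\beta\ge M(1-q)^n$, we conclude that
\[
\Xi=F(4r)+M(1-q)^n\le\big(4(22+450+16)+1\big)\beta\le2000\,\beta.\qedhere
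\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Write $\beta=\beta_n(p)$, which is at most $M$. We use Propositions~\ref{pr:reduction} and~\ref{pr:laplace} throughout.

\textbf{Lower bound.} Let $f$ and $t_1,\dots,t_k$ satisfy \eqref{eq:constraints}. For $s\le t_j$ we have $\delta_f(s)\le e^{\kappa s}\delta_f(s)\le e^{\kappa t_j}\delta_f(t_j)$, so $\rho_f(s)\ge(j/k)^2$. Since $\sum_{i\le j}(2i-1)=j^2$, considering the largest $j$ with $s\le t_j$ shows that
\[
\chi(s):=\sum_{j=1}^k\frac{2j-1}{k^2}\ind_{\{s\le t_j\}}\le\rho_f(s).
\]
The objective equals $\int_{\mathbb T}\chi\de C_f$, which is therefore at most $J(f)$. Hence $\Gamma_k\le\beta$.

\textbf{Upper bound with $k$ levels.} Let $\Upsilon$ be unbounded and $f\in\mathcal F$. Then $\rho_f$ is continuous and nonincreasing on $[0,\infty]$, with $\rho_f(0)=1$. Let $t_j$ be the largest $t$ with $\rho_f(t)\ge(j/k)^2$. These times satisfy \eqref{eq:constraints}, and
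\[
\chi=\big(\lfloor k\sqrt{\rho_f}\rfloor/k\big)^2\ge\rho_f-2\sqrt{\rho_f}/k .
\]
The error is controlled by the design halfway between $f_0$ and $f$. Indeed, Proposition~\ref{pr:laplace}(iii) gives
\[
\int_{\mathbb T}\sqrt{\rho_f}\de C_f\le2J(f_{1/2})\le2\beta .
\]
Thus $J(f)\le\Gamma_k+4\beta/k$. Taking the supremum over $f$ gives $(1-4/k)\beta\le\Gamma_k$.

\textbf{Upper bound with two levels.} Put $(T,\eta)=(\infty,1)$ if $\Upsilon$ is unbounded, and $(T,\eta)=(\kappa^{-1}\log2,\,2)$ otherwise. In both cases $e^{\kappa t}\le\eta$ for $t\le T$. Fix $f\in\mathcal F$. For $0<y<1$, let $t_y$ be the largest $t\le T$ with $\rho_f(t)\ge y$, and let $\theta=\theta(y)=\min\{1,\log4/\log(1/y)\}$. Then $\rho_{f_\theta}(t_y)\ge y^\theta\ge1/4$, and therefore
\[
e^{\kappa t_y}\delta_{f_{\theta/\eta}}(t_y)\le\delta_{f_\theta}(t_y)\le1-4^{-1/(n-1)} .
\]
So $f_{\theta/\eta}$, with the pair of times $(t_y,0)$, satisfies \eqref{eq:constraints} for $k=2$. This gives $C_f(t_y)\le4\eta\Gamma_2/\theta(y)$. Integrating over the level sets of $\rho_f$, we obtain
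\begin{equation}\label{eq:layers}
\int_{[0,T]}\rho_f\de C_f\le\int_0^1C_f(t_y)\de y\le\eta\Big(4+\frac1{\log4}\Big)\Gamma_2\le4.73\,\eta\,\Gamma_2 .
\end{equation}
For unbounded $\Upsilon$ the left side is $J(f)$, so $\beta\le5\Gamma_2$.

For bounded $\Upsilon$, split the integral over $u$ in \eqref{eq:laplace} into two parts. On $\{K<\kappa\}$ we have $f\le f_0$, and $\psi_f\le\psi_{f_0}$ at all times, so this part is at most $J(f_0)$. Moreover $J(f_0)\le\Gamma_2$, because $f_0$ satisfies \eqref{eq:constraints} at all times and the coefficients of the objective sum to one.

On $\{K\ge\kappa\}$, the probability density $t\mapsto Ke^{-tK}$ has at least half of its mass in $[0,T]$. As $\psi_f$ is nonincreasing, the integral over $t$ in \eqref{eq:laplace} is at most twice its restriction to $[0,T]$. This part is thus at most twice the left side of \eqref{eq:layers}. Altogether, $J(f)\le(1+4\cdot4.73)\Gamma_2\le20\,\Gamma_2$.
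\end{proof}

\end{document}
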